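# Extreme Eigenvalue Moduli for Prescribed Singular Values: Uniform Asymptotic Independence and the Sharp Order of the Rank Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a deterministic $N\times N$ complex matrix and $U$ a Haar unitary matrix. The minimum modulus and the spectral radius of $UT$ are shown to be asymptotically independent, uniformly in $T$. Their joint distribution function differs from the product of its marginals by $O(\log N/N)$ at fixed quantiles, and by $O(\log^3N/N)$ over all thresholds. The first rate cannot be improved, since it is attained by $T=\operatorname{diag}(t,1,\dots,1)$ for every fixed $t>1$. The largest absolute Spearman correlation of the two moduli has order exactly $\log N/N$. Random singular values behave differently. For the complex induced Ginibre ensemble the worst error over all rectangularity indices has order $1/N$, while independence can fail for Feinberg–Zee ensembles whose potential depends on $N$.

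## 1. Introduction

Many non-Hermitian ensembles are invariant under multiplication by unitary matrices on both sides. The Feinberg–Zee ensemble [7], with density proportional to $\exp(-\operatorname{Tr}V(A^\dagger A))$, is one of them. The potential $V(y)=y-L\log y$ gives the complex induced Ginibre ensemble with rectangularity index $L\ge0$ [8]. Given its singular values, any such matrix has the same eigenvalue distribution as $UT$, where $U$ is Haar unitary and $T$ is deterministic. This is the model of the Single Ring Theorem [11].

Let $r_{\min}$ and $r_{\max}$ denote the smallest and the largest eigenvalue modulus. For $r,R>0$, set
$$u=P(r_{\min}\ge r),\qquad v=P(r_{\max}\le R),\qquad \mathcal D(r,R)=P(r_{\min}\ge r,\ r_{\max}\le R)-uv .$$

Following the method of B. Rider [18], O. V. Auster [1] obtained Gumbel limits for both moduli when $L$ is proportional to $N$. The same paper studies their asymptotic independence in the Ginibre and induced Ginibre ensembles, without a rate. The marginal laws for thin annuli are derived in [6], and the independence of the inner and outer processes of certain radial Coulomb gases is proved in [10]. For the Gaussian unitary ensemble, the correlation of the extreme eigenvalues has order $N^{-2/3}$ [4]. These results rely on a determinantal structure. For general $UT$, the extreme moduli are located in [3, 12] under assumptions on the singular values.

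The present paper examines how far the independence stated in [1] extends. No assumption on the singular values is needed once they are fixed. For every $T$,
$$|\mathcal D(r,R)|\le C\Big(\log\frac1u\,\log\frac1v\;\frac{\log N}{N}+\frac1{N^2}\Big),$$
with an absolute constant $C$. Outliers, arbitrarily thin rings and arbitrary condition numbers are allowed, and the marginals need not converge. A rank-one example shows that the rate $\log N/N$ is optimal. No earlier independence result valid for all $T$ appears to be available, even without a rate.

Section 2 develops correlation inequalities for Cholesky pivots. The results are presented in Section 3 and discussed in Section 4. The two longer proofs are given in the Appendix.

## 2. Methods

The letter $C$ denotes absolute constants. Monotonicity is weak and coordinatewise.

For $x=(x_1\ge\dots\ge x_n>0)$, let $M=U^\dagger\operatorname{diag}(x)U$, and let $M_k$ be its leading $k\times k$ corner. The *pivots* of $M$ are $X_k=\det M_k/\det M_{k-1}$. Their joint law is denoted $P_x$. Put $y_k=\log X_k$ and $\rho_k=n-k$. Three known facts are used.

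**(F1)** If $x$ lists the squared singular values of $T$, then the squared eigenvalue moduli of $UT$ and the pivots have the same law as unordered collections. M. Kieburg and H. Kösters [14, Section 5] prove this for bi-unitarily invariant matrices with a density. The present case follows by adding $\varepsilon$ times a Ginibre matrix to $UTU'$, with $U'$ an independent Haar matrix, and letting $\varepsilon\to0$.

**(F2)** For distinct $x_i$, the spectra of $M_1,\dots,M_{n-1}$ form a uniform interlacing (Gelfand–Tsetlin) pattern with top row $x$ [2]. In logarithmic coordinates, $y_k$ is the difference of the sums of rows $k$ and $k-1$, and the density is proportional to $e^{\rho\cdot y}$. Let $\nu$ be the image under $y$ of Lebesgue measure on logarithmic patterns. Integration row by row gives the Gelfand–Naimark formula (see [14])
$$J(z):=\int e^{z\cdot y}\,\nu(dy)=\frac{\det(x_i^{z_k})}{\prod_{j<k}(z_j-z_k)},\qquad E\prod_kX_k^{z_k-\rho_k}=\frac{J(z)}{J(\rho)}.\tag{1}$$
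In particular, $\nu$ is invariant under permutations of the coordinates.

**(F3)** A random vector is *associated* if any two bounded increasing functions of it have non-negative covariance. By the FKG inequality [13], this holds whenever its density satisfies $\varphi(\xi\vee\xi')\varphi(\xi\wedge\xi')\ge\varphi(\xi)\varphi(\xi')$.

If the $x_i$ are not all equal, each $X_k$ is a non-constant real-analytic function of $U$ and has no atoms. The probabilities considered below are then continuous in $x$, so the $x_i$ are assumed distinct. Inverting $M$ and reversing the coordinates shows that
$$(1/X_n,\dots,1/X_1)\ \text{ are distributed as the pivots for the spectrum } 1/x.\tag{2}$$

For an interval $I=[j,k]$ of indices, let $M^I$ be the Schur complement of $M_{j-1}$ in $M_k$, and let $x^I$ be its ordered spectrum. The pivots of $M^I$ are $(X_l)_{l\in I}$.

**Lemma 1.**

(a) *Let $I_0\supset\dots\supset I_s$ be intervals. Given $x^{I_0},\dots,x^{I_s}$, the vector $(X_l)_{l\in I_s}$ has law $P_{x^{I_s}}$.*

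(b) *For fixed $U$, every $x^I$, and in particular every $X_k$, is increasing in $x$.*

(c) *Every $x^I$ is associated.*

*Proof.* Conjugating $M$ by a unitary matrix acting on the coordinates in $I_s$ preserves its law and the given spectra, and conjugates $M^{I_s}$. This gives (a). Corners and Schur complements are increasing in the positive semidefinite order, which gives (b).

By (F2), the spectrum $x'$ of $M_{n-1}$ has density proportional to $\prod_{i<j}(x_i'-x_j')$ on the box $\prod_i[x_{i+1},x_i]$. It is associated by (F3). So is $x^{[2,n]}$, because $(M^{[2,n]})^{-1}$ is a corner of $M^{-1}$.

A general interval is reached by deleting endpoints one at a time. If $I'$ is obtained from $I$ in this way, then for increasing functions $f,g$ of $x^{I'}$,
$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid x^I)+\operatorname{Cov}\big(E[f\mid x^I],E[g\mid x^I]\big).$$
The first term is non-negative by (a) and the one-step case. The second is non-negative by (b) and induction. ∎

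Fix $0<r\le R$ and define
$$a_k=\mathbf 1\{X_k>R^2\},\quad b_k=\mathbf 1\{X_k<r^2\},\quad p_k=Ea_k,\quad q_k=Eb_k,\quad c_{jk}=\operatorname{Cov}(a_j,b_k).$$
By (F1), $W_+=\sum a_k$ and $W_-=\sum b_k$ represent the numbers of eigenvalues in $\{|z|>R\}$ and in $\{|z|<r\}$.

**Lemma 2.**

(a) *One has $c_{jk}\ge0$ for $j\ne k$. For every interval $I$ and every monotone $\varphi\ge0$,*
$$E\prod_{k\in I}\varphi(X_k)\le\prod_{k\in I}E\varphi(X_k).$$

(b) *If $i<j$, then $p_i\ge p_j$, $q_i\le q_j$, and $Ea_ib_k\ge Ea_jb_k$ for $k\notin\{i,j\}$.*

*Proof.* For (a), it suffices to show that $\operatorname{Cov}\big(f(X_j),g((X_l)_{l\in I})\big)\le0$ when $f,g$ are increasing, $I$ is an interval and $j\notin I$. The product inequality then follows by induction.

Choose a permutation $\pi$ which lists $I$ first, in order, and $j$ last. Since $\nu$ is symmetric, $(y_{\pi(k)})_k$ is distributed as the vector $y'$ of a pattern with density proportional to $\exp\sum_k\rho_{\pi(k)}y_k'$. This density is log-linear on a set closed under $\vee$ and $\wedge$, so the pattern is associated.

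The variable $y_n'$ is a decreasing function of row $n-1$. The first $|I|$ numbers $\rho_{\pi(k)}$ decrease by unit steps. Hence, given row $|I|$ and the rows above it, the lower rows have the law described in (F2). By Lemma 1(b), the conditional expectation of $g$ is increasing in row $|I|$. Association now gives (a).

For (b), exchanging $y_i$ and $y_j$ maps $\{y_i\le s<y_j\}$ onto $\{y_j\le s<y_i\}$. This map preserves $\nu$ and the other coordinates, and it increases $e^{\rho\cdot y}$. ∎

For the next lemma, let $\omega(z)=\prod_l(z-\rho_l)$. Let $\ell_k(z)$ be the coefficient of $t^{\rho_k}$ in the polynomial of degree less than $n$ which interpolates $t^z$ at $x_1,\dots,x_n$. Equation (1) and Cramer's rule give
$$\mu_k(z):=EX_k^{z-\rho_k}=\frac{\omega'(\rho_k)(z-\rho_k)\,\ell_k(z)}{\omega(z)}.\tag{3}$$

**Lemma 3.** *For $j<k$, one has $c_{kj}=(r/R)^{2(k-j)}c_{jk}\le c_{jk}$.*

*Proof.* In (1), replace $\rho_j$ by $z$ and $\rho_k$ by $\zeta$. The determinant is multiplied by $\ell_j(z)\ell_k(\zeta)-\ell_k(z)\ell_j(\zeta)$. The reciprocal of the denominator is multiplied by
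$$\frac{\omega'(\rho_j)\omega'(\rho_k)}{\omega(z)\omega(\zeta)}\cdot\frac{(z-\rho_j)(z-\rho_k)(\zeta-\rho_j)(\zeta-\rho_k)}{(\rho_k-\rho_j)(z-\zeta)}.$$
Subtract $\mu_j(z)\mu_k(\zeta)$ and use
$$(z-\rho_k)(\zeta-\rho_j)-(z-\rho_j)(\zeta-\rho_k)=(\rho_k-\rho_j)(z-\zeta).$$
This gives
$$\frac{\operatorname{Cov}(X_j^{z-\rho_j},X_k^{\zeta-\rho_k})}{(z-\rho_j)(\zeta-\rho_k)}=\frac{\mu_j(z)\mu_k(\zeta)-\mu_k(z)\mu_j(\zeta)}{(\rho_k-\rho_j)(z-\zeta)}.$$
The left side is the Mellin transform of the continuous, compactly supported function
$$(s,t)\mapsto s^{-\rho_j}t^{-\rho_k}\operatorname{Cov}(\mathbf 1_{X_j>s},\mathbf 1_{X_k>t}).$$
The right side is symmetric in $j$ and $k$, so this function is also symmetric in $j$ and $k$. Take $s=R^2$ and $t=r^2$. ∎

The case $(j,k)=(1,n)$ of the next lemma is a form of the complex analogue of Busemann's intersection inequality [5, 19]. A proof is included.

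**Lemma 4.** *For $j<k$, one has $Ea_jb_k\le(p_jq_k)^{1-1/(k-j+1)}$.*

*Proof.* First let $(j,k)=(1,n)$ and $m=n-1$. With $U_k$ denoting the columns of $U$,
$$X_1=U_1^\dagger\operatorname{diag}(x)U_1,\qquad 1/X_n=U_n^\dagger\operatorname{diag}(x)^{-1}U_n.$$
Write $a_1=\mathbf 1\{U_1\in A\}$. For a complex hyperplane $H$, let $\psi(H)$ be the normalised measure of $A$ in the unit sphere of $H$. When $\psi(H)>0$, let $S_H$ be the mean of $zz^\dagger$ over $A\cap H$, regarded as an operator on $H$.

The span $H$ of $m$ independent uniform unit vectors is uniform. By the Blaschke–Petkantschin formula, their conditional density with respect to independent uniform unit vectors of $H$ is $(m^m/m!)\,|\det(z_1,\dots,z_m)|^2$. Andreief's integration formula therefore gives
$$p_1^m=E\big[\psi(H)^m\det(mS_H)\big].$$
A Gaussian integral in polar coordinates shows that $\det S_H$ is the mean of $(z^\dagger S_H^{-1}z)^{-m}$ over the unit sphere of $H$. The mean of $z^\dagger S_H^{-1}z$ over $A\cap H$ equals $m$. Jensen's inequality then gives $\det S_H\ge\psi(H)m^{-m}$, so that $E\psi^n\le p_1^{n-1}$. By Hölder's inequality,
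$$Ea_1b_n=E\big[\psi(U_n^\perp)\,b_n\big]\le(p_1q_n)^{1-1/n}.$$

For general $j<k$, apply this bound conditionally on $x^{[j,k]}$. The conditional mean of $a_j$ is increasing in $x^{[j,k]}$, and that of $b_k$ is decreasing. Lemma 1(c) and Jensen's inequality complete the proof. ∎

Distinguishing whether or not $p_jq_k\ge N^{-8}$, Lemma 4 implies, for all sufficiently large $N$,
$$c_{jk}\le\frac{16\log N}{k-j}\,p_jq_k+N^{-4}\qquad\text{whenever } k-j\ge\sqrt N/9.\tag{4}$$

## 3. Results

### 3.1. Independence for arbitrary prescribed singular values

**Theorem 5.** *Let $N\ge2$, let $T$ be a deterministic invertible $N\times N$ matrix, and let $0<r\le R$. Let $W_+$ and $W_-$ count the eigenvalues of $UT$ in $\{|z|>R\}$ and $\{|z|<r\}$, and put $\lambda_\pm=EW_\pm$. For all functions $f,g$ with values in $[0,1]$,*
$$\big|\operatorname{Cov}(f(W_+),g(W_-))\big|\le C\Big(\lambda_+\lambda_-\frac{\log N}N+\frac1{N^2}\Big).$$

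The proof is given in Appendix A.1.

**Theorem 6.** *Let $N\ge2$ and let $T$ be any deterministic $N\times N$ matrix. The extreme moduli of $UT$ satisfy*
$$|\mathcal D(r,R)|\le C\Big(\log\frac1u\,\log\frac1v\;\frac{\log N}{N}+\frac1{N^2}\Big)\tag{5}$$
*whenever $u,v>0$. Moreover, $\sup_{r,R}|\mathcal D(r,R)|\le C\log^3N/N$.*

*Proof.* If $T$ is singular or a multiple of a unitary matrix, then $r_{\min}$ is constant and $\mathcal D=0$. Assume otherwise.

For $r\le R$, Lemma 2(a) gives $v\le\prod_k(1-p_k)\le e^{-\lambda_+}$, and likewise $u\le e^{-\lambda_-}$. Theorem 5 with $f=g=\mathbf 1_{\{0\}}$ yields (5).

For $r\ge R$ the joint probability vanishes. Replacing $R$ by $r$ then increases the left side of (5) and decreases the right side, so this case follows from the previous one.

For the last assertion, use $|\mathcal D|\le\min(u,v)$ if $\min(u,v)\le1/N$, and (5) otherwise. ∎

### 3.2. A matching lower bound

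The lower bound is attained by the rank-one perturbation of the circular unitary ensemble, a model studied for instance in [9, 20].

**Theorem 7.** *Fix $t>1$ and $u,v\in(0,1)$. Let $T=\operatorname{diag}(t,1,\dots,1)$, and choose $r,R$ so that $P(r_{\min}\ge r)=u$ and $P(r_{\max}\le R)=v$. As $N\to\infty$,*
$$\mathcal D(r,R)\sim\frac{2t^2}{1+t^2}\;uv\,\log\frac1u\,\log\frac1v\;\frac{\log N}N.$$

The proof is given in Appendix A.2.

If $T$ is invertible and not a multiple of a unitary matrix, both moduli have continuous laws. Their Spearman rank correlation is then
$$\varrho(T)=-12\int_0^1\!\!\int_0^1\mathcal D\,du\,dv,$$
where $\mathcal D$ is regarded as a function of $u$ and $v$.

**Corollary 8.** *The supremum of $|\varrho(T)|$ over all such $N\times N$ matrices $T$ has order exactly $\log N/N$ as $N\to\infty$. For fixed $t>1$,*
$$\varrho\big(\operatorname{diag}(t,1,\dots,1)\big)\sim-\frac{3t^2}{2(1+t^2)}\,\frac{\log N}N.$$

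*Proof.* The upper bound follows by integrating (5). The same inequality allows Theorem 7 to be integrated by dominated convergence, and $\int_0^1u\log(1/u)\,du=1/4$. ∎

### 3.3. Random singular values. A comparison

In the ensembles of [1] the logarithm is absent, and the dependence has the opposite sign to that in Theorem 7.

**Theorem 9.** *For the complex induced Ginibre ensemble, $-1/N\le\mathcal D(r,R)\le0$ for all $L\ge0$ and $r,R>0$. Moreover, $\sup_{L,r,R}|\mathcal D(r,R)|\ge(e^{-2}+o(1))/N$.*

*Proof.* The squared moduli are distributed as independent Gamma variables $X_k$ with shapes $L+N+1-k$ (see [15, 1]). As before, it suffices to consider $r\le R$. Telescoping gives
$$0\le-\mathcal D=\prod_k(1-p_k)(1-q_k)-\prod_k(1-p_k-q_k)\le uv\sum_k\frac{p_k}{1-p_k}\,\frac{q_k}{1-q_k}.$$
The two sequences in the sum are oppositely ordered. Chebyshev's sum inequality bounds the right side by $P(W_+=1)P(W_-=1)/N$.

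For fixed $N$ and $L\to\infty$, the variables $(X_k-L)/\sqrt L$ become independent standard Gaussians. Choose both thresholds with limiting tail probability $1/N$. Then $-\mathcal D$ tends to $(1-1/N)^{2N}-(1-2/N)^N$, which is asymptotic to $e^{-2}/N$. ∎

Theorem 6 does not extend to arbitrary random singular values, even within the Feinberg–Zee class.

**Theorem 10.** *For every $N\ge2$ and $\delta>0$, there is a potential $V$ with values in $\mathbb R\cup\{+\infty\}$ whose Feinberg–Zee ensemble satisfies $|\mathcal D(1,1)|>1/4-\delta$.*

*Proof.* Take $e^{-V}=\mathbf 1_{[1-\varepsilon,1]}+c\,\mathbf 1_{[2,2+\varepsilon]}$ and let $\varepsilon\to0$. The squared singular values have density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ie^{-V(x_i)}$. The weight $Z_j$ of configurations with $j$ points in the second interval has order $c^j\varepsilon^{j^2+(N-j)^2}$.

Choose $c$ so that $Z_0=Z_1$. Then $Z_j/Z_0$ has order $\varepsilon^{2j(j-1)}$, so the cases $j=0$ and $j=1$ each have limiting probability $1/2$. In the first case $r_{\max}<1$ almost surely. In the second, $x\to(2,1,\dots,1)$, and for this spectrum all pivots exceed $1$ almost surely. Hence $u,v\to1/2$, while the joint probability tends to zero. ∎

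## 4. Conclusions

The asymptotic independence of the extreme moduli of $UT$ holds uniformly over all deterministic matrices $T$. At fixed quantiles, and for the rank correlation, the optimal uniform rate is $\log N/N$. This exceeds the worst induced Ginibre rate by a logarithm, and one perturbed singular value suffices to attain it.

Two points are not settled here. The supremum of $|\mathcal D|$ over all $T$ and all thresholds is only located between the orders $\log N/N$ and $\log^3N/N$. The best constant in the first assertion of Corollary 8 is also not determined.

## Appendix A. Proofs of the main theorems

### A.1. Proof of Theorem 5

The pivots are revealed one at a time, and the following lemma bounds the cost of one step. Summing Lemma 4 directly would lose too much at small distances $k-j$, so nearby pivots are first compared with distant ones.

**Lemma 11.** *Let $N$ be sufficiently large and $\sqrt N\le n\le N$. For every spectrum $x$ of size $n$,*
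$$\sum_{l=2}^n(c_{1l}+c_{l1})\le C\,\frac{\log N}{n}\,p_1\sum_{l=1}^nq_l+CN^{-3}+6n\,e^{-n/6}\,Ee^{W_-}.$$

*Proof.* By Lemma 3, the left side is at most $2\sum_{l\ge2}c_{1l}$. Rescale so that $r=1$, and put $m=n-1$.

*Step 1: an exact formula.* For a spectrum $x'$ of size $m$ and $0<\tau<1$, define
$$Q(\tau,x')=\sum_{k=1}^m\binom{m-1}{k-1}\tau^{k-1}(1-\tau)^{m-k}P_{x'}(X_k<1).$$
By Lemmas 1(b) and 2(b), $Q$ is decreasing in $x'$ and increasing in $\tau$. Also,
$$w_-(x'):=E_{x'}W_-=m\int_0^1Q\,d\tau .$$

In dimension $m$ and for $z>m-1$, Equation (3) and the Beta integral give
$$\int_0^\infty s^{z-1-\rho_k}P_{x'}(X_k>s)\,ds=\frac{\omega'(\rho_k)\ell_k(z)}{\omega(z)},\qquad\int_0^\infty s^{z-m}(t-s)_+^{m-1}ds=\frac{(m-1)!\,t^z}{\omega(z)}.$$
Here $\omega'(\rho_k)=(-1)^{k-1}(k-1)!\,(m-k)!$. Let $\mathcal L(t)$ be the polynomial of degree less than $m$ interpolating $(t-1)_+^{m-1}$ at the points $x_i'$. By uniqueness of Mellin transforms,
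$$\binom{m-1}{k-1}P_{x'}(X_k>1)=(-1)^{k-1}\,[t^{m-k}]\,\mathcal L(t).$$
This is a version, for each individual pivot, of the mean density formula of Y. Wei and Y. V. Fyodorov [20].

Put $d_j=1-\tau+\tau x_j'$ and $\xi_j=(x_j'-1)/d_j$, so that $\xi_i-\xi_j=(x_i'-x_j')/(d_id_j)$. Lagrange's formula gives
$$1-Q=(-\tau)^{m-1}\mathcal L(1-1/\tau)=\sum_{i:\,\xi_i>0}\ \prod_{j\ne i}\frac{\xi_i}{\xi_i-\xi_j}=P\Big(\sum_j\xi_jZ_j>0\Big),\tag{6}$$
where the $Z_j$ are independent standard exponential variables. The last equality follows from the partial fraction expansion of the characteristic function.

The polynomial $\partial\mathcal L/\partial x_i'$ vanishes at every $x'_j$ with $j\ne i$, so it equals $\gamma_i(x')\prod_{j\ne i}(t-x_j')$. Consequently,
$$-\frac{\partial Q}{\partial x_i'}=\gamma_i(x')\prod_{j\ne i}d_j,\tag{7}$$
where $\gamma_i$ does not depend on $\tau$. Since $Q$ is decreasing in $x'$, one has $\gamma_i\ge0$.

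*Step 2: a monotone function.* Call $x'$ *good* if $Q(1/2,x')<1/e$, and *bad* otherwise. The good spectra form an increasing set.

Grünbaum's inequality states that $P(Y\le EY)\ge1/e$ for every real variable $Y$ with a log-concave density [16]. By (6), a good spectrum therefore has $\sum_j\xi_j>0$ at $\tau=1/2$. At this point $\xi_i<2$, and every $\xi_j$ decreases with $\tau$. Hence
$$\frac{d}{d\tau}\log\prod_{j\ne i}d_j=\sum_{j\ne i}\xi_j\ge-2\qquad\text{for }\tau\le1/2 .$$
Thus, for $\tau\le1/4$, the value of (7) at $\tau$ is at most $\sqrt e<2$ times its value at $\tau+1/4$. It follows that
$$h(x')=2m\int_{1/4}^1Q\,d\tau-m\int_0^{1/4}Q\,d\tau=3m\int_{1/4}^1Q\,d\tau-w_-(x')$$
is decreasing on the good set. Let $\tilde h$ equal $h$ on the good set and $2m$ on the bad set. Then $\tilde h$ is decreasing everywhere, and $0\le\tilde h-h\le3m\,\mathbf 1_{\rm bad}$.

*Step 3: the comparison.* Now take $x'=x^{[2,n]}$. Since $X_1=\prod x_i/\prod x_i'$, the variable $a_1$ is a decreasing function of $x'$. Association gives $\operatorname{Cov}(a_1,\tilde h)\ge0$, and so
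$$\sum_{l\ge2}c_{1l}=\operatorname{Cov}(a_1,w_-)\le3\sum_{k=1}^m\eta_k\,c_{1,k+1}+3m\,P(x'\text{ is bad}),$$
where
$$\eta_k=m\binom{m-1}{k-1}\int_{1/4}^1\tau^{k-1}(1-\tau)^{m-k}d\tau=P\big(\operatorname{Bin}(m,1/4)<k\big).$$
For $k\le m/8$, Hoeffding's inequality gives $\eta_k\le e^{-m/32}$. For $k>m/8$, use $\eta_k\le1$ and (4).

Finally, a bad spectrum has $w_-\ge m/(2e)\ge n/6$. By Markov's and Jensen's inequalities, this has probability at most $e^{-n/6}Ee^{W_-}$. ∎

*Proof of Theorem 5.* If all singular values are equal, the counts are deterministic. Otherwise they may be assumed distinct, as explained in Section 2. It may also be assumed that $N$ is large. The covariance is at most $\min(\lambda_+,\lambda_-)$ in absolute value, so it suffices to treat the case $\lambda_\pm\le N/60$.

Let $N_1=\lfloor N/2\rfloor$. Starting from $I_0=[1,N]$, delete the indices $1,2,\dots,N_1-1$ and then $N,N-1,\dots,N_1+1$. This defines intervals $I_0\supset\dots\supset I_{N-1}$. Let $\mathcal F_s$ be generated by $x^{I_0},\dots,x^{I_s}$. Each deleted pivot is the ratio of two successive determinants, so $\mathcal F_{N-1}$ determines all the pivots.

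*Reduction to pairs.* Condition on $\mathcal F_s$, and write $\operatorname{Cov}_s$ for the conditional covariance. Let $i$ be the next deleted index, and put $x'=x^{I_{s+1}}$ and $w_\pm=E_{x'}W_\pm$. Consider the following functions of $x'$:
$$\phi=E[f(W_+)\mid\mathcal F_{s+1}],\qquad\psi=E[g(W_-)\mid\mathcal F_{s+1}],\qquad\Phi=w_+-a_i,\qquad\Psi=b_i-w_- .$$
When $x'$ increases, $X_i$ decreases, while the remaining pivots increase under the coupling of Lemma 1(b). Since $f$ and $g$ are $1$-Lipschitz on the integers, the four functions $\Phi\pm\phi$ and $\Psi\pm\psi$ are increasing.

The next step is C. M. Newman's domination argument [17]. By association,
$$\operatorname{Cov}_s(\Phi+\phi,\Psi\pm\psi)+\operatorname{Cov}_s(\Phi-\phi,\Psi\mp\psi)\ge0 .$$
Therefore
$$|\operatorname{Cov}_s(\phi,\psi)|\le\operatorname{Cov}_s(\Phi,\Psi)=2\Gamma_s-\operatorname{Cov}_s(a_i+w_+,\,b_i+w_-),$$
where
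$$\Gamma_s=\sum_{l\in I_{s+1}}\big(\operatorname{Cov}_s(a_i,b_l)+\operatorname{Cov}_s(a_l,b_i)\big).$$
Take expectations and sum over $s$. Orthogonality of martingale increments gives
$$|\operatorname{Cov}(f(W_+),g(W_-))|\le2\sum_sE\Gamma_s-\operatorname{Cov}(W_+,W_-).\tag{8}$$
Since $a_kb_k=0$, Lemma 2 and Chebyshev's sum inequality give
$$-\operatorname{Cov}(W_+,W_-)\le\sum_kp_kq_k\le\frac{\lambda_+\lambda_-}{N}.$$

*Deletions on the left.* Here $I=I_s$ has size $n\ge N/2$, and
$$\frac1n\sum_{l\in I}q_l\le\frac{2\lambda_-}{N}\le\frac1{20}.$$
Apply Lemma 11 to the spectrum $x^I$ and take expectations. By Lemma 1,
$$E\big(E[a_i\mid x^I]\,E[b_l\mid x^I]\big)\le p_iq_l .$$
By Lemma 2(a),
$$E\exp\sum_{l\in I}b_l\le\exp\Big(2\sum_{l\in I}q_l\Big)\le e^{n/10}.$$
Hence
$$E\Gamma_s\le Cp_i\lambda_-\frac{\log N}N+CN^{-3}.$$

*Deletions on the right with $|I_s|\ge\sqrt N$.* By Lemma 2(b), the average of $p_l$ over $I_s$ is at most $p_{N_1}\le3\lambda_+/N\le1/20$. The reflection (2) exchanges the two ends and the roles of $a$ and $b$. The preceding argument therefore gives
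$$E\Gamma_s\le Cq_i\lambda_+\frac{\log N}N+CN^{-3}.$$

*The remaining deletions.* These take place inside an interval $I_*$ which starts at $N_1$ and has fewer than $\sqrt N$ elements. Their total contribution to $\sum_sE\Gamma_s$ is at most the sum of $Ea_jb_k$ over distinct $j,k\in I_*$.

Put $j_0=\lceil N/4\rceil$. Then $p_{j_0}\le4\lambda_+/N$, and $q_k\le3\lambda_-/N$ for $k\in I_*$. Lemma 2(b) and (4) give
$$Ea_jb_k\le Ea_{j_0}b_k\le2p_{j_0}q_k+N^{-4}\le24\lambda_+\lambda_-N^{-2}+N^{-4}.$$
There are at most $N$ such pairs. Inserting the three estimates in (8) completes the proof. ∎

### A.2. Proof of Theorem 7

Put $\theta=t^2-1$, $\sigma=\log t^2$, $\alpha=\log r^2$ and $\beta=\log R^2$. Here $M=I+\theta zz^\dagger$ for a uniform unit vector $z$, so
$$\det M_k=1+\theta\sum_{j\le k}|z_j|^2 .$$
For $k<N$, these partial sums are the order statistics of $N-1$ uniform variables. Thus $y$ has density
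$$\frac{(N-1)!}{(e^\sigma-1)^{N-1}}\,e^{\rho\cdot y}\qquad\text{on }\Big\{y\ge0,\ \sum_ky_k=\sigma\Big\},\tag{9}$$
with respect to $dy_1\cdots dy_{N-1}$.

*The minimum modulus.* Translating every coordinate by $\alpha$ gives
$$u=\left(\frac{\sinh((\sigma-N\alpha)/2)}{\sinh(\sigma/2)}\right)^{N-1},\qquad\text{hence}\qquad N^2\alpha\to\frac{2\theta}{\theta+2}\log\frac1u .\tag{10}$$
Moreover, given $\min_k y_k\ge\alpha$, the vector $(y_k-\alpha)_k$ has law (9) with $\sigma-N\alpha$ in place of $\sigma$.

*The spectral radius.* Translating $j$ chosen coordinates by $\beta$ gives the binomial moments
$$B_j(\sigma,\beta):=E\binom{W_+}j=e_j\big(1,e^{-\beta},\dots,e^{-(N-1)\beta}\big)\Big(1-\frac{e^{j\beta}-1}{e^\sigma-1}\Big)_+^{N-1},$$
where $e_j$ is the elementary symmetric polynomial. By inclusion–exclusion,
$$v=\sum_{j\ge0}(-1)^jB_j(\sigma,\beta),\qquad\mathcal D=u\sum_{j\ge1}(-1)^j\big[B_j(\sigma-N\alpha,\beta-\alpha)-B_j(\sigma,\beta)\big].\tag{11}$$
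Since $e_j\le e_1^j/j!$ and $e^{j\beta}-1\ge j(e^\beta-1)$, one has $B_j\le B_1^j/j!$ for all positive values of the parameters.

The mean $B_1$ is continuous and decreasing in $\beta$. At $\beta=c\log N/N$, with $c>0$ fixed, it equals $N^{1-c/\theta+o(1)}$. Any sequence of thresholds with $B_1\to\lambda\in(0,\infty)$ therefore satisfies
$$\beta\sim\theta\,\frac{\log N}N.\tag{12}$$
Along such a sequence $e_1\to\infty$, while each argument of $e_j$ is at most $1$. Hence $e_j\sim e_1^j/j!$ for fixed $j$. As $N\beta^2\to0$, it follows that $B_j\to\lambda^j/j!$, and the first series in (11) tends to $e^{-\lambda}$. By monotonicity in $\beta$, the threshold of the theorem satisfies $B_1\to\lambda=\log(1/v)$.

*The effect of the conditioning.* Uniformly for $1\le j\le\sqrt N$, along the segment joining the two parameter pairs in (11),
$$\partial_\sigma\log B_j=(1+o(1))\,Nj\beta\,\frac{1+\theta}{\theta^2},\qquad\partial_\beta\log B_j=O(Nj).$$
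The change in $\beta$ thus alters $\log B_j$ by only $O(j/N)$. Combining this with (10) and (12) gives
$$\frac{B_j(\sigma-N\alpha,\beta-\alpha)}{B_j(\sigma,\beta)}=1-(1+o(1))\,j\,\delta_N,\qquad\delta_N=\frac{2(1+\theta)}{2+\theta}\,\log\frac1u\;\frac{\log N}N .$$
For both parameter pairs, the terms with $j>\sqrt N$ contribute $o(1/N)$, because $B_j\le B_1^j/j!$ and $B_1$ is bounded. Dominated convergence in (11) now gives
$$\frac{\mathcal D}{\delta_N}\longrightarrow-u\sum_{j\ge1}(-1)^j\,\frac{j\lambda^j}{j!}=u\lambda e^{-\lambda}=uv\log\frac1v .$$
Since $2(1+\theta)/(2+\theta)=2t^2/(1+t^2)$, the theorem follows. ∎
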